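# The Lifetime of a Conformal Reserve under Self-Poisoning: An $m\log m$ Law and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformal gate admits a point to an out-of-distribution memory bank when fewer than $k$ of $m$ clean reserve points score as high. Its known certificate against self-poisoning requires a frozen scorer. We determine how long the certificate lasts when the scorer learns from the gate's decisions and the reserve is rescored at every step. On a clean i.i.d. stream, with tie-free scores, the answer is $\Theta(m\log m)$ steps for every $k\le m/2$. We construct a rule that reads only admitted points and drives the false-positive rate close to one in $e\,m\ln m+O(m)$ steps. For the strictest gate, $k=1$, this is a sharp threshold over all adaptation rules, including the constant $e$. For every $k$, no rule raises the false-positive rate by a constant before $(1-o(1))\,m\log_2m$ steps. The proof rests on a generalization bound for noiseless threshold queries that charges only for close calls. At a small contamination rate $\pi$, the same results hold with $\ln m$ replaced by $\ln\frac1{\pi+1/m}$, and perfectly separated outliers attain the collapse time.

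## 1 Introduction

An adaptive out-of-distribution (OOD) detector needs to learn from its own decisions, and it needs those decisions to stay calibrated. Calibration usually comes from a reserve of $m$ in-distribution (ID) points. A point is admitted as OOD if fewer than $k$ reserve points score as high. With a fixed scorer, the false-positive rate (FPR) averages $\alpha=k/(m+1)$ however long the stream runs.

Memory-bank detectors update the scorer from the points they admit, and can poison themselves by doing so. Balachandran (2026) studies this failure and proposes WARDEN, which freezes both the reserve and the admission scorer. As a result, nothing in the bank can help decide what enters it. The natural strengthening is to keep the reserve frozen, let the scorer read the bank, and rescore the reserve after each update. We determine how long this strengthening remains valid.

**Rescoring the reserve does not prevent collapse.** Admissions reveal regions that contain no reserve point. A scorer can place such a region at the decision boundary, where each stream point landing in it tests whether one more small cell is empty. The region then grows at a rate proportional to its size. After $e\,m\ln m+O(m)$ steps the gate admits nearly every ID point (Theorem 3). This needs no outliers, no drift and no direct access to the reserve.

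**At the strictest gate the collapse time is sharp.** For $k=1$, a point must outscore the whole reserve to be admitted. Every adaptation rule then has vanishing FPR until $(1-\varepsilon)\,e\,m\ln m$ steps (Theorem 5). The worst-case FPR therefore jumps from zero to one at $e\,m\ln m$.

**Every level has the same order of lifetime.** Each decision leaks at most one bit, so the standard description-length argument protects the reserve for $o(m)$ steps. We extend this to $(1-\varepsilon)\,m\log_2m$ steps, for every $k$ and without adding noise (Theorem 7). The construction matches this within a factor $e\ln2<1.89$. Lowering the nominal FPR from $0.1$ to $1/(m+1)$ thus cannot double the asymptotic lifetime.

**Easy outliers shorten the lifetime.** Outliers outside the ID support give the scorer an empty region from the start. At contamination rate $\pi\to0$ the lifetime is $\Theta(m\Lambda)$, where
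$$\Lambda:=\ln\frac1{\pi+1/m}.$$
For $k=1$, adversarially chosen outliers are no worse to leading order.

**Contributions.**

1. **A collapse construction and a matching bound** (Section 4), which locate the threshold at $e\,m\Lambda$ for $k=1$.
2. **A certificate for arbitrary adaptation at every level** (Section 5), based on a bound that counts only decisions with small margin (Lemma 6).
3. **The limit of WARDEN's admission guarantee** (Corollary 9). Without the frozen scorer, its e-BH bound lasts $\Theta(m\log m)$ points on a clean stream.

**What we do not claim.** The collapsing rule is designed to fail. We do not show that a published detector follows it, and WARDEN's admission bound for a frozen scorer is unaffected. For $k\ge2$ we determine the order of the lifetime but not its leading constant.

## 2 Related work

**Self-poisoning in adaptive detection.** AdaODD (Zhang et al., 2023) and OODD (Yang et al., 2025) update memory banks from unlabelled data. Kloft and Laskov (2012) bound adversarial poisoning of a centroid detector. The closest work is Balachandran (2026), which models bank impurity as an urn and bounds wrong admissions when the scorer is frozen. Its urn is driven by an assumed and measured admission kernel. Our upper bounds assume no kernel and hold for all adaptation rules.

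**Reuse of calibration data.** Conformal outlier tests are valid for scorers independent of the reserve (Bates et al., 2023), and for scorers that treat reserve and test points symmetrically (Marandon et al., 2024). Yang et al. (2026) show that refitting directly on calibration points can cost one rank per reused point. Our scorer never sees those points. The question here is how quickly ordinary decisions reveal enough about them.

**Adaptive data analysis.** The description-length bound is due to Dwork et al. (2015). Attacks on reused samples include Hardt and Ullman (2014), Steinke and Ullman (2015), and Blum and Hardt (2015). Cohen et al. (2026) defeat every deterministic mechanism with $O(m\log m)$ queries, the logarithm coming from the number of candidate datasets. In these attacks the analyst chooses each query. Here the scorer chooses only an ordering, and a random stream point determines where it is cut. Our logarithm is the duration of an exponential growth phase, and we prove it necessary.

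| Result | Dependence on the reserve | Safe for | Can fail after |
|---|---|---|---|
| WARDEN admission | none, scorer frozen | all time | – |
| Yang et al. (2026) | direct refitting | – | one refit |
| Dwork et al. (2015) | one bit per step | $o(m)$ | – |
| Cohen et al. (2026) | chosen queries | – | $O(m\log m)$ |
| This paper, $k\le m/2$ | decisions on a clean stream | $(1-\varepsilon)m\log_2m$ | $e\,m\ln m+O(m)$ |
| This paper, $k=1$ | decisions on a clean stream | $(1-\varepsilon)e\,m\ln m$ | $e\,m\ln m+O(m)$ |

**Borrowed techniques.** Paying only for queries near a threshold is the principle of sparse-vector mechanisms, which add noise (see Bun et al., 2017). Summarizing counts by a small subsample comes from Blum et al. (2008), and Hardt et al. (2012) use such a summary to reproduce threshold answers with large margin. Lemma 6 applies this device to a ghost sample, in the tradition of Vapnik and Chervonenkis (1971), inserted into the overfitted set. Finding empty cells is a group-testing problem (Sharma and Murthy, 2013), where the optimum $\max_z ze^{-z}=1/e$ is familiar (Aldridge et al., 2019). The feature particular to our setting is that the cells already found control the rate of further tests.

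## 3 Setting and the lifetime of a reserve

**Protocol.** Let $P$ be the ID law on a standard Borel space. We assume a base score with a continuous law, and write $u(x)\in[0,1]$ for its upper-tail probability at $x$. Thus $u$ is uniform under $P$. The reserve $R_1,\dots,R_m$ is i.i.d. from $P$. For a set $S$, put
$$N(S)=\#\{i:R_i\in S\},\qquad \nu(S)=mP(S).$$
We call $\nu(S)$ the *mass* of $S$, and call $S$ *empty* if $N(S)=0$.

At step $t$ the detector chooses a scorer $s_t$ and receives a point $X_t$. Let $S_t(x)=\{y:s_t(y)\ge s_t(x)\}$ and $S_t=S_t(X_t)$. The gate admits $X_t$ if $N(S_t)<k$. Equivalently, its conformal p-value $(1+N(S_t))/(m+1)$ is at most $\alpha=k/(m+1)$. The realized FPR is
$$F_t=P\{x:N(S_t(x))<k\}.$$

**Assumption 1 (Stream).** Independently at each step, $X_t$ is an outlier with probability $\pi\in[0,1/2]$, and is otherwise a fresh draw from $P$. Outliers may be chosen by an adversary who sees past points, past decisions and the current scorer, but not the reserve.

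**Assumption 2 (Adaptation rule).** The scorer $s_t$ is a measurable function of past points, past decisions and independent coins. It is *tie-free*: for every history, $s_t(X)$ has a continuous law when $X\sim P$.

The rule may know $P$, and its memory and computation are unrestricted. Random tie-breaking is covered by including the tie-breaking variables among the features.

**Lifetime.** For $c\in(0,1)$, let $T_c$ be the first $t$ at which some rule and adversary achieve
$$\mathbb EF_t\ge\alpha+c(1-\alpha).$$
Small $c$ marks the first visible miscalibration, and $c$ near one marks collapse. Throughout, $\ell=\ln m$.

**Scope.** Hiding the reserve from the adversary is necessary, since otherwise one outlier could encode it for the rule to read. The tie-free condition is also necessary (Remark 10).

## 4 A sharp threshold for collapse

### 4.1 The probing rule

Suppose all outliers lie in a known set $O$ with $P(O)=0$. On a clean stream take $O=\varnothing$. An interval will denote the points outside $O$ whose $u$-value lies in it.

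Write $\langle H,B,E\rangle$ for the scorer that ranks $H$ highest, then $B\setminus H$, then $E\setminus(H\cup B)$, then everything else. Within each part, smaller $u$ ranks higher. This scorer is tie-free. Fix an integer $h\ge10$.

1. **Anchor.** Use the scorer $-u$ for $hm$ steps. Let $a$ be the largest $u$-value of an admitted point outside $O$, or $0$ if there is none. If $a\ge0.6$, keep this scorer forever. Otherwise set
$$H=[0,a],\qquad E=O\cup\bigl[0.6,\ 0.6+\tfrac1{hm}\bigr).$$
2. **Grow.** Fix $M=\lfloor m/5\rfloor$ disjoint cells of length $1/m$ in $[0.7,0.9)$. At each step draw a cell $B$ uniformly and use $\langle H,B,E\rangle$. If a point of $E\setminus B$ is admitted, replace $E$ by $E\cup B$. Stop when $\lceil m/50\rceil$ distinct cells have been added.
3. **Fill.** Split $(a,1-1/h]$ into $hm$ equal cells. Apply the same update with these cells for $200h^2m$ steps. Then freeze the scorer at $\langle H,\varnothing,E\rangle$.

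The rule reads only the admitted points, each stored with the cell in use when it arrived, and the clock.

With high probability $H$ contains exactly $k-1$ reserve points and $E$ starts empty. A point of $E\setminus B$ is then admitted exactly when $B$ is empty, which has probability about $1/e$ in the second stage. This suggests the early growth law
$$\frac{d}{dt}P(E)\approx\frac{\pi+P(E)}{e\,m}.$$
The next theorem confirms the time scale it predicts.

**Theorem 3 (Collapse).** *For every $\varepsilon\in(0,1)$ there are $h$ and $C$ such that, for all large $m$, all $1\le k\le m/2$ and all $\pi\le1/2$, the probing rule satisfies*
$$\Pr\bigl(F_t\ge1-\varepsilon\ \text{ for all }t\ge e\,m\Lambda+Cm\bigr)\ge1-\varepsilon .$$

On this event, the law of large numbers gives a limiting bank impurity, the ID fraction of all admitted points, of at least $(1-\pi)(1-\varepsilon)$.

**Remark 4 (Predictability does not give validity).** The per-decision proposition of Balachandran (2026, Proposition 7) asserts FPR at most $\alpha$ for any scorer determined by the past stream and the detector's state. Theorem 3 is a counterexample to that statement in its full generality. The state contains earlier decisions, and these depend on the reserve. The conclusion does hold when the scorer is independent of the reserve.

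### 4.2 No rule is faster at the strictest gate

**Theorem 5 (Optimal growth rate).** *Let $k=1$. There is an absolute constant $C$ such that, for all large $m$ and every rule and adversary, with probability at least $1-1/m$,*
$$F_t\le C\Bigl(\pi+\frac{\ell^3}m\Bigr)\exp\Bigl(\frac t{e\,m}\Bigr)\qquad\text{for all }t\ge1 .$$

For $k=1$, an admission says that a set is empty and a rejection says that it is not. For a Poisson reserve, the Harris–FKG inequality shows that rejections never make another set more likely to be empty. A test of new mass $z$ therefore finds at most $ze^{-z}\le1/e$ of empty mass on average, whatever the history.

On a clean stream, Theorems 3 and 5 confine the whole transition to a window of width $O(m\ln\ln m)$ around $e\,m\ln m$.

## 5 A certificate at every level

For $k\ge2$, admitted sets can contain reserve points, and the correlation argument no longer applies. Counting uncertain decisions also loses too much. Even for a new scorer independent of the reserve, the boundary is uncertain over a mass of order $\sqrt k$, whereas the probing rule starts from a mass of order one. We need to charge for decisions at a margin that depends on the amount of overfitting.

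We allow richer feedback so as to cover batch gates. Fix a set $\mathcal K\subseteq\{1,\dots,m\}$ of $J$ ranks. After step $t$, the rule and adversary learn the outcome of $N(S_t)<k$ for every $k\in\mathcal K$. This feedback takes at most $q=J+1$ values. The gate of Section 3 has $q=2$.

Define the number of *close calls* at margin $w$ by
$$n_t(w)=\#\{\tau\le t:\operatorname{dist}(N(S_\tau),\mathcal K)\le w\}.$$
The *position* of $x$ is $v_t(x)=\nu(S_t(x))$, which is uniform on $[0,m]$ under $P$. A *band at time $t$* is a set $\{v_t\in I\}$, where $I\subseteq[0,m]$ is a union of at most $J$ closed intervals with integer endpoints. Its mass is the integer $|I|$.

**Lemma 6 (Overfitting requires close calls).** *Fix $J$. For all large $m$, with probability at least $1-m^{-2}$, the following holds for all $t\le3m\ell$ and all integers $1\le w\le m$. If a band at time $t$ has mass $\mu$ and contains $\mu-d$ reserve points, with $d\ge1$, then*
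$$\Delta(\mu,d):=\sum_{i=0}^{d-1}\ln\frac\mu{\mu-i}\ \le\ n_{t-1}(w)\ln q+8\ell^2\Bigl(1+\frac{d^2}{w^2}\Bigr).$$

The left side is the usual large-deviation cost of a deficit $d$. A description-length bound would have $t-1$ in place of $n_{t-1}(w)$.

Close calls in turn require a stream point near the boundary. They can become frequent only if the boundary region has large mass and few reserve points, which is itself overfitting. Combining these two facts over all margins gives the certificate.

**Theorem 7 (Validity under arbitrary adaptation).** *Fix $J$. There is $C=C(J)$ such that, for all large $m$ and every rule and adversary, with probability at least $1-1/m$,*
$$F_t\le(1+\theta)\alpha+\frac C\theta\Bigl(\pi+\frac{\ell^{14}}m\Bigr)(J+1)^{t/m}$$
*simultaneously for all $t\ge1$, $k\in\mathcal K$ and $\theta\in[1/\ell,1]$.*

**Corollary 8 (Lifetime).** *For the gate of Section 3, fix $c\in(0,1)$ and let $m\to\infty$, with $1\le k\le m/2$ and $\pi\to0$ (allowing $\pi=0$). Then*
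$$\Bigl(\frac1{\ln2}-o(1)\Bigr)m\Lambda\ \le\ T_c\ \le\ (e+o(1))\,m\Lambda .$$
*If $k=1$, then $T_c=(e+o(1))\,m\Lambda$.*

WARDEN processes batches of $K$ points. It forms e-values $\gamma p^{\gamma-1}$ and applies e-BH at level $\delta$ (Wang and Ramdas, 2022), with $\gamma,\delta\in(0,1)$. This admits the $j$ largest e-values, for the largest $j$ such that the $j$th largest is at least $K/(\delta j)$. With a frozen scorer, Balachandran (2026, Lemma 8) bounds the expected wrong admissions in every batch by $K(\kappa+o(1))$, where $\kappa=(\gamma\delta)^{1/(1-\gamma)}$.

**Corollary 9 (e-BH with an adaptive scorer).** *Fix $K,\gamma,\delta$ and $\varepsilon\in(0,1)$. Let the stream be clean and the scorer be updated between batches. Consider the expected number of wrong admissions in a batch, given the reserve and the past.*

*(i) For every rule, with probability $1-o(1)$, it is at most $K(\kappa+o(1))$ throughout the first $(1-\varepsilon)\,m\ln m/\ln(K+1)$ points.*

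*(ii) For some rule and all large $m$, with probability at least $1-\varepsilon$, it is at least $K(1-\varepsilon)$ in every batch after $O(m\ln m)$ points.*

**Remark 10 (Ties remove the logarithm).** Counting ties against admission is conservative for a fixed scorer, but it speeds up collapse. Fix $\alpha$, take $\pi=0$, and allow the two-valued scorer $\mathbf 1_{H\cup B}$. Every point of $H$ is now admitted exactly when $B$ is empty, and $P(H)\ge\alpha/2$ with high probability. The growth stage can be skipped. The filling argument of Appendix B.1, triggered by points of $H$, then gives collapse in $O(h^2m/\alpha)$ steps.

## 6 Limitations and scope

(i) For $k\ge2$ we only place $T_c/(m\Lambda)$ asymptotically between $1/\ln2$ and $e$. We have not proved that it converges or that the transition is sharp.

(ii) The results are asymptotic. The constants and logarithmic powers are too large to give numerical certificates at typical reserve sizes.

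(iii) The probing rule knows the law of the base score and can resolve cells of probability $1/(hm)$. Restricted scorer classes may be safe for much longer.

(iv) The lower bounds concern exact conformal gates with a fixed reserve. They do not cover gates that add noise or refresh the reserve.

## Appendix A. Common tools

Throughout, $m$ is large, $\eta=1/\ell$ and $\bar T=\lfloor3m\ell\rfloor$. The bounds in Theorems 5 and 7 exceed one for $t>\bar T$, so we consider only $t\le\bar T$ in their proofs. In that range,
$$(1+\eta)^2\,t/m\le t/m+9.\tag{1}$$

**Conditioning on the stream.** Let $\Omega$ collect the outlier indicators, the ID draws, and the coins of the rule and adversary. It is independent of the reserve. Given $\Omega$, the objects $s_t$, $X_t$ and $S_t$ are determined by the feedback from the first $t-1$ steps, which takes finitely many values. Hence a $P$-null set determined by $\Omega$ and this feedback almost surely contains no reserve point.

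We have $\{v_t<v_t(x)\}\subseteq S_t(x)\subseteq\{v_t\le v_t(x)\}$, and level sets of $v_t$ are null. So we may replace $s_t$ by $-v_t$, almost surely changing neither the feedback nor $F_t$. Then $mF_t$ is the $k$th smallest position of a reserve point.

**Conditioning on the reserve.** Let $\mathcal G_t$ be generated by the reserve, all coins, and the outlier indicators and ID draws up to time $t$. For any set $U$ determined by $\mathcal G_{t-1}$,
$$\Pr(X_t\in U\mid\mathcal G_{t-1})\le\pi+\nu(U)/m.\tag{2}$$

**Lemma 11 (Standard martingale bound).** *Let $Z_t\in[0,1]$ be adapted to a filtration, with conditional means $\bar Z_t$ given the past. With probability at least $1-m^{-3}$, for all $t$,*
$$\sum_{\tau\le t}Z_\tau\le(1+\eta)\sum_{\tau\le t}\bar Z_\tau+3\ell^2 .$$

*Proof.* For $z\in[0,1]$ we have $e^{\eta z}\le1+(\eta+\eta^2)z$. Thus $\exp\bigl(\eta\sum Z_\tau-(\eta+\eta^2)\sum\bar Z_\tau\bigr)$ is a nonnegative supermartingale started at one. By Ville's inequality it ever reaches $m^3$ with probability at most $m^{-3}$. ∎

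We also use the discrete Grönwall argument. If $y_t\le Q_t:=y_*+\frac gm\sum_{\tau<t}y_\tau$ with $g\ge0$, then $Q_{t+1}\le(1+g/m)Q_t$, and so $Q_t\le y_*e^{gt/m}$.

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 3

**A good initial state.** Let $V$ be the number of empty cells among the $M$ cells of the second stage. Consider four events.

- $N([0,0.6))\ge m/2$. This has probability $1-o(1)$, and implies $a<0.6$.
- During the first stage, an ID point falls between the $(k-1)$th and $k$th smallest reserve values of $u$, the zeroth being $0$. The length of this gap is $\mathrm{Beta}(1,m)$, with density at most $m$. The failure probability is therefore at most $\int_0^\infty me^{-hmx/2}\,dx=2/h$. This event implies $N(H)=k-1$.
- The initial set $E$ is empty. This fails with probability at most $1/h$.
- $V\ge M/e-m^{2/3}$. We have $\mathbb EV=M(1-1/m)^m\ge M/e-1$. The emptiness indicators are negatively correlated because $(1-2/m)^m\le(1-1/m)^{2m}$, so $\operatorname{Var}V\le M$. By Chebyshev's inequality this event has probability $1-o(1)$.

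Condition on a reserve and a first stage satisfying all four.

**The invariant.** Suppose $E$ is empty and disjoint from $H$, and let $B$ be a cell of either later stage. For $x\in E\setminus B$,
$$H\cup B\subseteq S_t(x)\subseteq H\cup B\cup E,\qquad\text{so}\qquad N(S_t(x))=k-1+N(B).$$
Thus $x$ is admitted if and only if $B$ is empty. By induction, $E$ stays empty and disjoint from $H$.

**Duration of the growth stage.** When $i<\lceil m/50\rceil$ cells have been added, a new one is added at the next step with probability
$$r_i=\frac{V-i}M\Bigl(\pi+(1-\pi)\frac{i+1/h}m\Bigr)\ \ge\ \frac{V-i}M\cdot\frac{(1-\pi)(b+i)}m,$$
where $b=m\pi+1/h$. The duration is a sum of independent geometric variables with these parameters.

For large $m$ we have $V-i\ge m/25$. Hence
$$\frac M{V-i}\le5,\qquad \frac M{V-i}=e+\frac{M-eV+ei}{V-i}\le e+25e\Bigl(m^{-1/3}+\frac im\Bigr).$$
Also,
$$\sum_{i=0}^{m}\frac1{b+i}\le h+1+\ln\frac{m\pi+m}{m\pi+1}\le\Lambda+h+2 .$$
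Using $1/(1-\pi)\le1+2\pi$, $\pi\Lambda\le1$ and $0\le\Lambda\le\ell$, the mean duration is at most
$$(1+2\pi)\,m\Bigl[(e+25e\,m^{-1/3})(\Lambda+h+2)+25e\Bigr]=e\,m\Lambda+O(hm).$$
The variance is at most $\sum_ir_i^{-2}\le100m^2(h^2+2)$. By Chebyshev's inequality, the stage ends within $e\,m\Lambda+O(h^2m)$ steps except with probability $1/h$. The implied constants are absolute.

**Filling.** Now $P(E)\ge1/50$. For any cell $B$ of the third stage, the arriving point lies in $E\setminus B$ with probability at least $1/200$. At each step, a given empty cell is therefore drawn and added with probability at least $1/(200hm)$. It is missed throughout the stage with probability at most $e^{-h}\le h^{-2}$.

By Markov's inequality, the missed empty cells have total length at most $1/h$, except with probability $1/h$. At most $m$ cells are nonempty, and their total length is at most $1/h$. Including the unused interval $(1-1/h,1]$, we obtain $P(H\cup E)\ge1-3/h$.

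Since $N(H\cup E)=k-1$, the final scorer admits every point of $H\cup E$ at every later time. The total failure probability is at most $5/h+o(1)$. Take $h=\max\{10,\lceil6/\varepsilon\rceil\}$. ∎

### B.2 Proof of Theorem 5

Let $A_t$ indicate admission at step $t$. Let $E_t$ be the union of the sets $S_\tau$ with $\tau\le t$ and $A_\tau=1$. Put
$$\mu_t=\nu(E_t),\qquad z_t=\nu(S_t\setminus E_{t-1}),\qquad L=5\ell,\qquad c_t=\#\{\tau\le t:z_\tau\le L\}.$$
Then $\mu_t=\sum_{\tau\le t}A_\tau z_\tau$.

**Empty mass per test.** Temporarily replace the reserve by a Poisson process of intensity $\nu$, keeping the rule and adversary unchanged. The Harris–FKG inequality states that two events, each preserved by adding points to a Poisson process, are nonnegatively correlated (Last and Penrose, 2017, Theorem 20.4).

Condition on $\Omega$ and $A_1,\dots,A_{t-1}$. This says exactly that $E_{t-1}$ is empty and that $S_\tau\setminus E_{t-1}$ is nonempty for each rejected $\tau<t$. Outside $E_{t-1}$, the reserve is thus a Poisson process conditioned on an increasing event. For every set $U$ determined by the conditioning, Harris–FKG gives
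$$\Pr(N(U)=0\mid\Omega,A_1,\dots,A_{t-1})\le e^{-\nu(U\setminus E_{t-1})}.\tag{3}$$

We use (3) three times.

- With $U=S_t$: the probability that some admitted step $t\le\bar T$ has $z_t>L$ is at most $\bar Tm^{-5}$.
- With $U=\{v_t\le\mu_{t-1}+L\}$: the probability that $mF_t>\mu_{t-1}+L$ for some $t\le\bar T$ is at most $\bar Tm^{-5}$. Indeed, this inequality requires $\mu_{t-1}+L<m$ and $N(U)=0$, and in that case $\nu(U\setminus E_{t-1})\ge L$.
- With $U=S_t$ again: the variable $A_tz_t\mathbf 1\{z_t\le L\}/L\in[0,1]$ has conditional mean at most $\mathbf 1\{z_t\le L\}/(eL)$, since $ze^{-z}\le1/e$. We apply Lemma 11 to these variables.

Except with probability $2m^{-3}$, it follows that for all $t\le\bar T$,
$$\mu_t\le\frac{1+\eta}e\,c_t+15\ell^3,\qquad mF_t\le\mu_{t-1}+L.\tag{4}$$
The Poisson reserve has exactly $m$ points with probability at least $1/(3\sqrt m)$, and is then an i.i.d. sample from $P$. In the original model, (4) therefore fails with probability at most $6m^{-5/2}$.

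**Rate of tests.** Return to the original model. The condition $z_t\le L$ implies $v_t(X_t)\le\mu_{t-1}+L$. Set $y_t=\mu_t+L+m\pi$. By (2) and Lemma 11, except with probability $m^{-3}$,
$$c_t\le\frac{1+\eta}m\sum_{\tau=0}^{t-1}y_\tau+3\ell^2\qquad\text{for all }t.$$
Together with (4), this gives
$$y_t\le m\pi+16\ell^3+\frac{(1+\eta)^2}{e\,m}\sum_{\tau=0}^{t-1}y_\tau .$$
Grönwall's argument and (1) yield $y_t\le e^4(m\pi+16\ell^3)e^{t/(em)}$. Finally, $F_t\le y_{t-1}/m$ by (4). ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Lemma 6

Condition on $\Omega$. Fix $t\le\bar T$, a union of intervals $I$ defining a band of mass $\mu$, and integers $1\le d\le\mu$, $1\le w\le m$ and $0\le n<\bar T$.

For a reserve $R$, let $U(R)=\{v_t\in I\}$ be the band obtained by running the process with that reserve. It depends on $R$ only through the first $t-1$ feedback values, and $P(U(R))=\mu/m$. Let $\mathcal B$ be the set of reserves for which $U(R)$ contains exactly $\mu-d$ reserve points and $n_{t-1}(w)\le n$.

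**Inserting the missing points.** Draw $Z_1,\dots,Z_{m+d}$ i.i.d. from $P$. For a set $D$ of $d$ indices, let $R^D=(Z_i)_{i\notin D}$. Call $D$ *good* if $R^D\in\mathcal B$ and $Z_i\in U(R^D)$ for every $i\in D$. By independence,
$$\mathbb E\,\#\{\text{good }D\}=\binom{m+d}d\Bigl(\frac\mu m\Bigr)^d\Pr(\mathcal B)\ \ge\ \frac{\mu^d}{d!}\Pr(\mathcal B).\tag{5}$$

**Counting feedback strings.** Fix all the $Z_i$, and put $r=\lceil4\ell d^2/w^2\rceil$. We claim that good sets produce at most $(2m)^rq^n$ distinct feedback strings of length $t-1$.

Take a good $D$, with its sets $S_1,\dots,S_{t-1}$. Sample indices $i_1,\dots,i_r$ uniformly from $D$ with replacement. For each $\tau<t$, Hoeffding's inequality shows that
$$\Bigl|\frac dr\#\{j:Z_{i_j}\in S_\tau\}-\#\{i\in D:Z_i\in S_\tau\}\Bigr|\le\frac w2\tag{6}$$
fails with probability at most $2e^{-rw^2/(2d^2)}\le2m^{-2}$. Since $2\bar Tm^{-2}<1$, some list of indices satisfies (6) for every $\tau<t$.

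Given this list, we reconstruct the feedback in order. The values before step $\tau$ determine $S_\tau$, and hence
$$\hat N_\tau=\#\{i\le m+d:Z_i\in S_\tau\}-\frac dr\#\{j:Z_{i_j}\in S_\tau\}.$$
By (6), this is within $w/2$ of the number of points of $R^D$ in $S_\tau$. If $\operatorname{dist}(\hat N_\tau,\mathcal K)>w/2$, the two numbers lie on the same side of every rank in $\mathcal K$, so the feedback is determined. Otherwise step $\tau$ is a close call at margin $w$, and we read its feedback from an auxiliary string.

At most $n$ auxiliary symbols are read. The feedback string is thus a function of $r$ indices and $n$ symbols from an alphabet of size $q$. As $m+d\le2m$, the claim follows.

**Counting good sets.** A feedback string determines the band. If the string comes from a good set, this band contains exactly $\mu$ of the $Z_i$, and the good set consists of $d$ of their indices. Each string therefore arises from at most $\binom\mu d$ good sets. Comparing with (5),
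$$\Pr(\mathcal B)\le(2m)^rq^n\binom\mu d\frac{d!}{\mu^d}=(2m)^rq^ne^{-\Delta(\mu,d)} .$$

There are at most $\bar T^2m^2(m+1)^{2J}\le m^{2J+5}$ choices of $(t,I,d,w,n)$. Take a union bound over those with
$$\Delta(\mu,d)>n\ln q+r\ln(2m)+(2J+7)\ell .$$
Their total probability is at most $m^{-2}$. For large $m$, we have $r\ln(2m)+(2J+7)\ell\le8\ell^2(1+d^2/w^2)$. Averaging over $\Omega$ finishes the proof. ∎

### C.2 Proof of Theorem 7

We use two elementary bounds, valid for $1\le d\le\mu\le m$:
$$\Delta(\mu,d)\ge\frac{d(d-1)}{2\mu},\qquad \Delta(\mu,d)\ge\mu-(\mu-d+1)\ell.\tag{7}$$
The first follows from $-\ln(1-x)\ge x$. The second follows from $\Delta(\mu,d)\ge d\ln\mu-\ln\mu!$ and $\mu!\le e\sqrt\mu\,(\mu/e)^\mu$.

**Boundary mass controls close calls.** For integers $1\le w\le m$, define
$$W_t(w)=\nu\{x:\operatorname{dist}(N(S_t(x)),\mathcal K)\le w\},$$
$$b_t=\max_w\bigl(W_t(w)-\ell^2w\bigr)_+,\qquad \Sigma_t=\frac1m\sum_{1\le\tau<t}(b_\tau+m\pi).$$
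Apply (2) and Lemma 11 for each $w$. Except with probability $m^{-2}$, for all $w$ and $t\le\bar T$,
$$n_{t-1}(w)\le(1+\eta)\sum_{\tau<t}\Bigl(\pi+\frac{W_\tau(w)}m\Bigr)+3\ell^2\le(1+\eta)\Sigma_t+4\ell^3w.\tag{8}$$
Work on the event where (8) and Lemma 6 both hold. It has probability at least $1-2m^{-2}$, and the rest of the proof is deterministic.

**Close calls control boundary mass.** Fix $t$ and $w$, and write $W=W_t(w)$. We may assume $W>0$. Let $\xi_1\le\dots\le\xi_m$ be the reserve positions at time $t$. Set $\xi_i=0$ for $i\le0$ and $\xi_i=m$ for $i>m$.

Up to endpoints, the region defining $W$ consists of the positions in
$$\bigcup_{k\in\mathcal K}(\xi_{k-w},\ \xi_{k+w+1}).$$
Each of these open intervals contains at most $2w$ reserve positions. Shrink each to the largest closed subinterval with integer endpoints, discarding it if there is none. This gives a band of mass $\mu\in[W-2J,W]$ with at most $2Jw$ reserve points.

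Set $w'=\lceil W/\ell^5\rceil$. If the band has a positive deficit $d$, then $d/w'\le\ell^5$. Lemma 6 at margin $w'$ and the second bound in (7) give
$$W\le n_{t-1}(w')\ln q+8\ell^2(1+\ell^{10})+5J\ell w .$$
If it has no positive deficit, then $W\le2Jw+2J$ and the same inequality holds.

Now apply (8) at margin $w'\le W/\ell^5+1$. For large $m$ we have $4\ln q/\ell^2\le\eta/2$, so
$$W\le(1+\eta)\Sigma_t\ln q+\frac\eta2W+9\ell^{12}+5J\ell w .$$
Put $g=(1+\eta)^2\ln q$. Since $(1-\eta/2)^{-1}\le1+\eta$, we obtain $W\le g\Sigma_t+10\ell^{12}+\ell^2w$. This holds for every $w$, and therefore
$$b_t+m\pi\le m\pi+10\ell^{12}+g\Sigma_t .$$

**Solving the recursion.** By Grönwall's argument and (1),
$$g\Sigma_t\le\beta_t:=q^9(m\pi+10\ell^{12})\,q^{t/m}.$$
Substituting into (8),
$$n_{t-1}(w)\ln q\le\beta_t+\ell^4w\qquad\text{for all }w.\tag{9}$$

**The false-positive rate.** Recall that $mF_t=\xi_k$, and suppose $\xi_k>(1+\theta)k$. Let $\mu$ be the largest integer strictly below $\xi_k$. The band $\{v_t\le\mu\}$ contains at most $k-1$ reserve points, so its deficit satisfies
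$$d\ge\mu-k+1\ge\xi_k-k\ge\theta\mu/2>0 .$$
Apply Lemma 6 with $w=\lceil d/\ell^6\rceil$. The first bound in (7), together with (9), gives
$$\frac{\theta(d-1)}4\le\beta_t+\frac d{\ell^2}+\ell^4+8\ell^2+8\ell^{14}.$$
Since $\theta\ge1/\ell$, we have $d/\ell^2\le\theta d/8$. Hence $d\le8(\beta_t+9\ell^{14})/\theta$. In all cases, then,
$$mF_t\le(1+\theta)k+\frac8\theta\bigl(\beta_t+9\ell^{14}\bigr).$$
Divide by $m$ and use $k/m\le\alpha+1/m$. ∎

### C.3 Proof of Corollary 8

For the upper bound on $T_c$, apply Theorem 3 with $(1-\varepsilon)^2\ge(1+c)/2$. The right side is at least $\alpha+c(1-\alpha)$ because $\alpha\le1/2$. Since $\Lambda\to\infty$, the term $Cm$ is $o(m\Lambda)$.

For the lower bound, fix $\varepsilon\in(0,1)$. For all $t\le(1-\varepsilon)m\Lambda/\ln2$,
$$\Bigl(\pi+\frac{\ell^{14}}m\Bigr)2^{t/m}\le\zeta:=\pi^\varepsilon+\ell^{14}m^{-\varepsilon}\to0 .$$
Theorem 7 with $J=1$ and $\theta=\max\{1/\ell,\sqrt\zeta\}$ gives $\mathbb EF_t\le\alpha+o(1)$, uniformly over these $t$ and over rules and adversaries. For $k=1$, the same calculation with Theorem 5 covers all $t\le(1-\varepsilon)e\,m\Lambda$. ∎

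### C.4 Proof of Corollary 9

The e-value of $x$ is at least $K/(\delta j)$ exactly when
$$N(S_t(x))<k_j:=\bigl\lfloor(m+1)(\gamma\delta j/K)^{1/(1-\gamma)}\bigr\rfloor .$$
Since $\ln\gamma\le\gamma-1$, we have $\kappa\le1/e$. So $1\le k_1<\dots<k_K\le m/2$ for large $m$.

(i) The e-BH decisions are functions of the feedback for $\mathcal K=\{k_1,\dots,k_K\}$. Every admission requires $N(S_t(x))<k_K$. Apply Theorem 7 with $J=K$ and $k=k_K$, choosing $\theta$ as in Appendix C.3, and sum over the $K$ points of a batch.

(ii) Take the probing rule of Theorem 3 for rank $k_1$ and error $\varepsilon/2$. It always ranks $(1-1/h,1]$ last. Call a batch *usable* if its last $K-1$ points lie in this interval. Advance the rule only on usable batches, giving it the first point and that point's decision.

With probability $1-o(1)$ we have $N([0,0.6))\ge m/2$. On this event, the last $K-1$ points of a usable batch meet none of the e-BH thresholds. The first point is then admitted exactly when its count is below $k_1$. The first points of usable batches are i.i.d. from $P$, so the process of Theorem 3 is reproduced.

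Batches are usable independently with the constant probability $h^{-(K-1)}$. With probability $1-o(1)$, the required number of usable batches therefore occurs within $O(m\ln m)$ points. Afterwards, a set of $P$-probability at least $1-\varepsilon$ has count below $k_1$, and e-BH admits every point of this set whatever else its batch contains. ∎
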